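# How Strongly May Buyers Respond? Exact Step-Size Thresholds for Proportional Response with Linear and Spending Constraint Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birnbaum, Devanur and Xiao identified Proportional Response as gradient descent with step size 1. We determine how much longer the step can be.

- *In every linear Fisher market, the dynamics converge from any positive bids when each buyer uses her own step size in $(0,2)$. The rate is $O(1/t)$, with a constant that is polylogarithmic in the market parameters. The threshold 2 is exact.*
- *With spending constraint utilities the threshold is exactly 1. For every longer step there is a market whose prices oscillate forever, from an open set of starting bids.*
- *Applying the spending constraints lazily restores the threshold 2.*

## 1 Introduction

In the Proportional Response (PR) dynamics [WZ07, Zha11], a buyer multiplies each of her bids by its current bang-per-buck and rescales to her budget. Birnbaum, Devanur and Xiao [BDX10] proved that this is gradient descent with respect to the KL-divergence, and used that fact to extend PR to spending constraint utilities. Their equivalence exposes a hidden parameter. A step of size $\eta$ corresponds to multiplying by the $\eta$-th *power* of the bang-per-buck. Their analysis covers $\eta\le 1$ and treats both classes of utilities alike.

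We ask whether a market still reaches equilibrium when its buyers respond more than proportionally. The answer separates the two classes. Linear markets tolerate every exponent below 2, while spending constraint markets, as a class, tolerate none above 1.

### 1.1 Fisher Markets and the Convex Program

There are $n$ buyers and $m$ divisible goods in unit supply. Buyer $i$ has a budget $B_i>0$ and a set $E_i$ of *segments*. A segment $s$ refers to one good, yields utility $u_s>0$ per unit of that good, and accepts at most $C_s\in(0,\infty]$ money. We assume that every good has a segment and that $\sum_{s\in E_i}C_s>B_i$. We normalize so that $\sum_iB_i=1$ and $\sum_{s\in E_i}u_s=1$. The market is *linear* if all caps $C_s$ are infinite and each buyer has at most one segment per good.

The feasible bids are
$$\mathcal F=\Big\{b:\ \sum_{s\in E_i}b_s=B_i\ \ \forall i,\quad 0\le b_s\le C_s\ \ \forall s\Big\}.$$
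The price $p_j(b)$ is the sum of the bids on good $j$. For any vector $p$ indexed by goods, $p_s$ denotes its entry at the good of $s$. The equilibria are the minimizers $b^\star$ over $\mathcal F$ of
$$\varphi(b)=\sum_s b_s\log\frac{p_s(b)}{u_s}$$
[Shm09, BDX10]. They share a positive price vector $p^\star$, and we write $\varphi^\star=\varphi(b^\star)$.

Let $D$ be the KL-divergence. We use three facts from [BDX10, Lemmas 11, 7 and 18], whose proofs are unaffected by caps. For $a,b\in\mathcal F$ with $p(b)>0$,
$$\varphi(a)=\varphi(b)+\langle\nabla\varphi(b),a-b\rangle+D(p(a)\|p(b)),\tag{1}$$
$$D(p(a)\|p(b))\le D(a\|b),\tag{2}$$
$$D(p(b)\|p^\star)\le\varphi(b)-\varphi^\star.\tag{3}$$

### 1.2 Proportional Response with a Step Size

Give buyer $i$ a step size $\eta_i>0$, and start from any strictly positive $b(0)\in\mathcal F$. The dynamics are
$$b_s(t+1)=\min\Big\{C_s,\ b_s(t)\Big(\frac{u_s}{\alpha_i(t)\,p_s(t)}\Big)^{\eta_i}\Big\},\qquad s\in E_i,\tag{4}$$
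where $\alpha_i(t)$ is chosen so that buyer $i$ spends $B_i$. By the KKT conditions, $b(t+1)$ minimizes $\langle\nabla\varphi(b(t)),a\rangle+D_\eta(a\|b(t))$ over $a\in\mathcal F$, where
$$D_\eta(a\|b)=\sum_i\frac1{\eta_i}\sum_{s\in E_i}a_s\log\frac{a_s}{b_s}.$$
When all $\eta_i=1$, rule (4) is PR in a linear market and is the "iterative PR and capping" step of [BDX10] in general.

Step sizes $\eta\ge2$ fail already for one buyer and two equally valued goods, since $\log(p_1/p_2)$ is then multiplied by $1-\eta$ in each round. We therefore assume that
$$\delta:=\min_i\min\{\eta_i,2-\eta_i\}>0.$$
In a linear market this is the only restriction.

**Theorem 1.** *In a linear Fisher market, the bids $b(t)$ converge to an equilibrium. Moreover, for all $t\ge1$,*
$$\varphi(b(t))-\varphi^\star\le\frac{(L/\delta)^{C/\delta}}{t},\qquad L:=2+\log\frac1{\min_su_s\cdot\min_sb_s(0)},$$
*where $C$ is an absolute constant.*

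If each buyer starts by splitting her budget evenly over her segments, then $L=O(1+\log(m/(u_{\min}B_{\min})))$.

Longer steps have a concrete benefit. Suppose that at $p^\star$ the bang-per-buck of $s\in E_i$ is a fraction $\rho<1$ of the best available to buyer $i$. Theorem 1 and (4) give $b_s(t)=\rho^{(\eta_i+o(1))t}$. Misplaced bids can thus be made to vanish at almost twice the exponential rate of PR.

### 1.3 Spending Constraints

For a common step size $\eta\le1$, [BDX10, Theorem 3] gives $\varphi(b(t))-\varphi^\star\le D(b^\star\|b(0))/(\eta t)$, with or without caps. With caps, this range cannot be enlarged.

**Theorem 2.** *Let $1<\eta<2$ and $R>1$. There are a spending constraint market with at most two segments per buyer, an integer $T$, and a nonempty relatively open set of starting bids with the following property. Under (4) with all $\eta_i=\eta$, the price of some good varies by a factor of at least $R$ within every $T$ consecutive rounds.*

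The failure is global: these same dynamics converge when started close to an equilibrium (Corollary 7).

### 1.4 Lazy Capping

Rule (4) forgets by how much a bid exceeded its cap. The *lazy* rule retains this information in weights $\tilde b$, with $\tilde b(0)=b(0)$:
$$\tilde b_s(t+1)=\tilde b_s(t)\Big(\frac{u_s}{\alpha_i(t)\,p_s(t)}\Big)^{\eta_i},\qquad b_s(t+1)=\min\{C_s,\tilde b_s(t+1)\}.\tag{5}$$
Again $\alpha_i(t)$ is chosen so that buyer $i$ spends $B_i$. This rule needs no additional communication, and in a linear market it coincides with (4).

**Theorem 3.** *In every spending constraint market, for all step sizes $\eta_i\in(0,2)$, the lazy rule satisfies $\varphi(b(t))-\varphi^\star=O(\log^3t/t)$. In particular $p(t)\to p^\star$. The implied constant depends on the market, the step sizes and $b(0)$.*

### 1.5 Related Work and Motivation

The closest work is [BDX10]. PR has since been extended to all CES utilities [CCT18], quasi-linear utilities [GK20], asynchronous updates [KLN23] and gross substitutes [CCT25]. For linear buyers these papers use steps of size at most 1. We know of no earlier global convergence result or counterexample for step sizes between 1 and 2.

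Euclidean projected gradient descent on a convex function with 1-Lipschitz gradient converges for every step size below 2, whatever the convex constraints. Facts (1) and (2) give the corresponding condition for the KL-divergence, now called *relative smoothness*. Under this condition, Bauschke, Bolte and Teboulle [BBT17] allow step sizes below 1 plus a symmetry coefficient of the kernel. That coefficient is zero for the entropy. Theorem 2 shows that this limit is real, and Theorems 1 and 3 pass it by using the structure of the market. Other limitations of relative smoothness, obtained with specially constructed kernels, appear in [DTdB22, BP22].

Over-relaxation has also been studied for the Sinkhorn algorithm, a related but different iteration. Thibault et al. [TCDP21] prove local convergence for parameters below 2, and global convergence with an adaptive safeguard. Lehmann et al. [LRSU22] prove global convergence in a range that depends on the matrix. Cycles and chaos are known for multiplicative weights in congestion games [PPP17] and for gradient ascent by firms with market power [CLP21].

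We borrow several standard ideas. Rule (5) is an instance of dual averaging [Nes09], and its analysis uses the "be the leader" argument [KV05]. Inequality (7) below is a data-processing inequality of the kind familiar from the analysis of ordinary Sinkhorn iterations.

**Organization:** Section 2 introduces the potential function behind both positive results. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5. Section 6 lists open questions, and Appendix A contains the proofs of the auxiliary statements.

## 2 A Potential Function for Long Steps

Fix an equilibrium $b^\star$ and let $K(t)=D_\eta(b^\star\|b(t))$. The usual analysis relies on the decrease of $\varphi$ and $K$, which is no longer guaranteed when $\eta_i>1$. We instead compare the prices with their own history. For $t\ge1$ define
$$q_j(t)=\prod_{\tau<t}p_j(\tau)^{1/t},\qquad \bar\alpha_i(t)=\prod_{\tau<t}\alpha_i(\tau)^{1/t},$$
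$$w_j=\frac{q_j}{p_j},\qquad N=\sum_j\frac{q_j^2}{p_j}=\sum_jp_jw_j^2,\qquad\sigma=\sum_jq_j.$$
We omit the argument $t$ when it is clear. The AM–GM inequality gives $\sigma\le1$. Unrolling (5) gives
$$\omega_s:=\frac{u_s}{\bar\alpha_iq_s}=\Big(\frac{\tilde b_s(t)}{b_s(0)}\Big)^{1/(\eta_it)},\qquad s\in E_i.\tag{6}$$

Put $k=2t/(t+1)$. Then $q_j(t+1)^2=p_j(t)^2w_j(t)^k$. Applying Cauchy–Schwarz to the bids on each good, we get
$$N(t+1)=\sum_jw_j^k\,\frac{p_j(t)^2}{p_j(t+1)}\le\sum_sw_s^k\,\frac{b_s(t)^2}{b_s(t+1)}.\tag{7}$$

To see where the threshold 2 comes from, consider a linear market and pretend that $k=2$ and $\omega\equiv1$. Let $\mathbb E$ average over the spending of buyer $i$. She contributes $B_i\,\mathbb E[w^2]$ to $N(t)$, and $B_i\,\mathbb E[w^{\eta_i}]\,\mathbb E[w^{2-\eta_i}]$ to the right side of (7). By Hölder's inequality the second is at most the first whenever $0\le\eta_i\le2$. Much of the work below consists of controlling the error in this approximation.

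The next four statements are proved in Appendix A. The first two reduce convergence to bounding $N-1$ and $1-\sigma$.

**Lemma 4.** *Under (5) there is an $M\ge2$ such that $p_j(t)\ge e^{-M}$ for all $j,t$. In a linear market one may take $M=4L/\delta$.*

**Lemma 5.** *Under (5), for all $t\ge1$,*
$$\varphi(b(t))-\varphi^\star\le K(0)/t+4M(N(t)-1)+9M(1-\sigma(t)).$$

Near equilibrium, the usual potentials do decrease.

**Lemma 6.** *Under (4), suppose that $p(t)$ and $p(t+1)$ are within a factor $e^{\delta/20}$ of $p^\star$ in every coordinate. Then $\varphi(b(t+1))\le\varphi(b(t))$ and*
$$K(t+1)\le K(t)-\frac\delta4\big(\varphi(b(t+1))-\varphi^\star\big).$$

**Corollary 7.** *In any spending constraint market, if $K(0)$ is small enough then $\varphi(b(t))\to\varphi^\star$ under (4).*

## 3 Linear Markets

In this section $\tilde b=b$ and $M=4L/\delta$. We write $A\lesssim B$ if $A\le(L/\delta)^{C/\delta}B$ for an absolute constant $C$. Note that $K(0)\le L/\delta$.

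For a fixed buyer $i$ and time $t$, the expectation $\mathbb E$ and the quantities $\|f\|_r=(\mathbb Ef^r)^{1/r}$ refer to the distribution $b_s(t)/B_i$ on $E_i$. Set
$$\nu=2-\delta/2,\qquad\Delta_i=\|w\|_2^2-\|w\|_\nu^2\ge0,\qquad\Delta=\sum_iB_i\Delta_i.$$
Theorem 1 rests on two lemmas.

**Lemma 8.** *There is a time $t_1\lesssim1$ such that for all $t\ge t_1$,*
$$N(t)-1\lesssim\frac{\log(2t)}t\qquad\text{and}\qquad\sum_{t_1\le\tau<t}\Delta(\tau)\lesssim\log(2t).$$

**Lemma 9.** *For all $t\ge1$, $\ K(t)+t(1-\sigma(t))\lesssim\log(2t)$.*

We derive the theorem first and then return to the lemmas.

*Proof of Theorem 1.* Lemmas 5, 8 and 9 give
$$\varphi(b(t))-\varphi^\star\lesssim\log(2t)/t\tag{8}$$
for $t\ge t_1$. The bound also holds for $t<t_1$, because $-\log m\le\varphi\le L$ and $m\le e^L$.

Every equilibrium utility is at most 1, so $p_j^\star\ge u_{\min}B_{\min}\ge e^{-L}$. By (3), (8) and Pinsker's inequality, there is a $t_2$ with $\log(4t_2)\lesssim1$ such that Lemma 6 applies at every $t\ge t_2$. Summing its second conclusion and using the first,
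$$(t-t_2)\big(\varphi(b(t))-\varphi^\star\big)\le4K(t_2)/\delta\lesssim1,$$
where the last step is Lemma 9. This proves the rate for $t\ge2t_2$. For smaller $t$ the rate follows from (8).

Finally, any limit point of $b(t)$ is an equilibrium, and we may take it to be $b^\star$. Then $K(t)$ tends to zero along a subsequence and is nonincreasing after $t_2$. Hence $b(t)\to b^\star$. □

### 3.1 The Potential Is Almost Monotone

*Proof of Lemma 8.* Let $t\ge t_0:=\lceil8L/\delta^2\rceil$, so that $\nu\le k\le2$. Fix a buyer $i$ and write $\eta=\eta_i$. Since $u_s/p_s=\bar\alpha_i\omega_sw_s$, we have $\alpha_i=\bar\alpha_i\|\omega w\|_\eta$. Her contribution to the right side of (7) is therefore
$$B_i\,\|\omega w\|_\eta^\eta\ \mathbb E[w^{k-\eta}\omega^{-\eta}].$$
Let $\kappa=8/\delta$. Then $1/\nu+1/\kappa\le1/(2-\delta)$, and both $\eta$ and $k-\eta$ lie in $(0,2-\delta]$. Hölder's inequality gives
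$$\|\omega w\|_\eta\le\|w\|_\nu\|\omega\|_\kappa,\qquad\mathbb E[w^{k-\eta}\omega^{-\eta}]\le\|w\|_\nu^{k-\eta}\|1/\omega\|_\kappa^\eta.$$

The first-order errors in $\|\omega\|_\kappa$ and $\|1/\omega\|_\kappa$ cancel. To see this, let $X_s=\log(b_s(t)/b_s(0))$, so that $\omega=e^{X/(\eta t)}$ by (6). We have $X\le L$ and $\mathbb Ee^{-X}=1$, whence $\mathbb Ee^{|X|/L}\le e+1<4$. For $\lambda=\kappa/(\eta t)\le1/L$, the power series of the exponential gives
$$\mathbb Ee^{\pm\lambda X}\le1\pm\lambda\,\mathbb EX+4\lambda^2L^2.$$
Consequently
$$\big(\|\omega\|_\kappa\|1/\omega\|_\kappa\big)^\eta\le\exp(8\lambda^2L^2\eta/\kappa)\le\exp(4M^2/t^2).$$

Now sum over buyers. Since $\sum_iB_i\|w\|_\nu^2=N-\Delta$ and $x\mapsto x^{k/2}$ is concave,
$$N(t+1)\le e^{4M^2/t^2}\big(N(t)-\Delta(t)\big)^{t/(t+1)}.\tag{9}$$
In particular $(t+1)\log N(t+1)\le t\log N(t)+8M^2/t$. Lemma 4 gives $N(t_0)\le e^M$, so
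$$\log N(t)\le(t_0M+8M^2\log t)/t.$$
Choose $t_1\ge t_0$, with $t_1\lesssim1$, such that the right side is at most $1/2$ for all $t\ge t_1$. The first claim follows, and $N(t)\le2$ for these $t$.

Using $x^{t/(t+1)}\le x+1/t$ in (9), we then obtain
$$\Delta(t)\le N(t)-N(t+1)+1/t+8M^2/t^2.$$
Summing proves the second claim. □

### 3.2 The Average Prices Do Not Lose Mass

Lemma 8 alone does not rule out oscillation. Oscillating prices have small geometric means, and this makes $N$ small as well. We exclude this possibility with the following consequence of Hardy's inequality, proved in Appendix A.

**Lemma 10.** *Let $0<\gamma<1$, $M\ge2$, $\Lambda=(2M/\gamma)^{2/\gamma}$ and $x=\log(1+\Lambda)$. Let $y(t)\le M$, $a(t)$ and $\varepsilon(t)\ge0$ be real sequences. Put $d(0)=0$ and $d(t)=\frac1t\sum_{\tau<t}y(\tau)$. Suppose that at all times*
$$y\le\gamma a+(1-\gamma)\max\{a,d-2x\}+\varepsilon.\tag{10}$$
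*Then for every $T$,*
$$\sum_{t<T}y(t)\le\sum_{t<T}\big(e^{a(t)}-1\big)+(1+\Lambda)\sum_{t<T}\varepsilon(t).$$

*Proof of Lemma 9.* Let $\alpha_i^\star=\max_{s\in E_i}u_s/p_s^\star$, which lies in $[1,e^L]$. Define
$$y_i=\log\frac{\alpha_i}{\alpha_i^\star},\qquad d_i=\log\frac{\bar\alpha_i}{\alpha_i^\star},\qquad a_i=\log\frac{\|u/p\|_1}{\alpha_i^\star}.$$
Then $d_i$ is the running average of $y_i$, and $|y_i|,|a_i|\le M$ by Lemma 4. At every time,
$$\sum_iB_ie^{a_i}=\sum_i\sum_{s\in E_i}\frac{b_s}{p_s}\cdot\frac{u_s}{\alpha_i^\star}\le\sum_s\frac{b_s}{p_s}\,p_s^\star=1.\tag{11}$$

Take $\gamma=\delta/(6\nu)\ge\delta/12$, so that $\Lambda\lesssim1$. We verify (10) for each buyer. For $t<t_1$ it holds with $\varepsilon_i=2M$.

For $t\ge t_1$, put $f=\log\|w\|_\nu$ and $F=\log\|w\|_2$. With $X$ as above, $X\le L$ gives $\omega\le e^{M/t}$, and Jensen's inequality gives $\mathbb E[1/\omega]\le1$. Hence
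$$y_i-d_i=\log\|\omega w\|_{\eta_i}\le f+M/t,\qquad a_i-d_i=\log\|\omega w\|_1\ge\log\|w\|_{1/2},$$
where the last step is Cauchy–Schwarz. Our choice of $\gamma$ satisfies $1/\nu=2\gamma+(1-\gamma)/2$. Interpolating between the exponents $1/2$ and $2$ therefore gives
$$f\le\gamma(a_i-d_i)+(1-\gamma)F.$$
Also $e^{2F}=e^{2f}+\Delta_i$, so $F\le\max\{f,-2x\}+e^{4x}\Delta_i/2$. Treating the cases $f\ge-2x$ and $f<-2x$ separately, we get
$$f\le\gamma(a_i-d_i)+(1-\gamma)\max\{a_i-d_i,-2x\}+e^{4x}\Delta_i/\gamma.$$
This proves (10) with $\varepsilon_i=e^{4x}\Delta_i/\gamma+M/t$.

Apply Lemma 10 to each buyer and sum with weights $B_i$. By (11) and Lemma 8,
$$t\sum_iB_id_i(t)\lesssim\log(2t).\tag{12}$$

By (6), $K(t)-K(0)=-t\sum_sb_s^\star\log\omega_s$. On the support of $b^\star$ we have $u_s=\alpha_i^\star p_s^\star$, and so $\log\omega_s=\log(p_s^\star/q_s)-d_i$. Thus
$$K(t)+t\sum_jp_j^\star\log\frac{p_j^\star}{q_j}=K(0)+t\sum_iB_id_i(t).$$
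The lemma now follows from (12) and the log-sum inequality
$$\sum_jp_j^\star\log\frac{p_j^\star}{q_j}\ge-\log\sigma\ge1-\sigma.\tag{13}$$
□

## 4 Oscillation under Spending Constraints

Fix $\eta=1+\theta$ with $0<\theta<1$. The construction uses the following effect. When a buyer enters a good that is underpriced by a factor $Q$, she can overshoot by a factor $Q^\theta$. Caps allow a sequence of buyers to lower a price one step at a time, guided by signals whose size does not depend on the number of steps. After enough steps, the overshoot is large enough to generate those signals again.

### 4.1 Switches and Schedules

Let $\Gamma$ be a large number. We drop the normalizations of Section 1.1, since they do not affect the dynamics. Every buyer has budget $\Gamma^\mu$ for some *size* $\mu$, and is of one of two kinds.

- An *anchor* has a single uncapped segment.
- A *switch* has a *home* good and an *away* good, with $u_{\rm away}/u_{\rm home}=\Gamma^\beta$. Her caps are $\Gamma^\mu/(1+\Gamma^{z^-})$ at home and $\Gamma^\mu/(1+\Gamma^{-z^+})$ away, where $z^-<z^+$.

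The state of a switch is $z=\log_\Gamma(b_{\rm away}/b_{\rm home})$, and her caps say exactly that $z\in[z^-,z^+]$. With $v_j=\log_\Gamma p_j$, rule (4) becomes
$$z(t+1)=\operatorname{clamp}_{[z^-,z^+]}\Big(z(t)+\eta\big(\beta+v_{\rm home}(t)-v_{\rm away}(t)\big)\Big).\tag{14}$$
We call $\beta+v_{\rm home}-v_{\rm away}$ the *drive*. The *order* of her away bid is $\mu+\min\{z,0\}$, and that of her home bid is $\mu-\max\{z,0\}$. The bid of an anchor has order $\mu$. A bid of order $o$ lies in $[\Gamma^o/2,\Gamma^o]$. A switch *holds* her away good if $z>0$ and her home good if $z<0$. An anchor always holds her good.

A *schedule* consists of $T$-periodic sequences $\hat v_j(t)$ and $\hat z_i(t)$ that satisfy (14) and the following conditions.

- **(S1)** At each time $t$, each good $j$ is held by a buyer of size $\hat v_j(t)$.
- **(S2)** Every bid on $j$ by a buyer of size greater than $\hat v_j(t)$ has order less than $\hat v_j(t)$.
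- **(S3)** Every switch is *reset* at some time, meaning that the argument of the clamp in (14) lies outside $[z^-,z^+]$.

These conditions do not involve $\Gamma$.

**Lemma 11.** *Given a schedule, for all large $\Gamma$ there is a nonempty relatively open set of starting bids from which $\Gamma^{\hat v_j(t)}/2\le p_j(t)\le n\Gamma^{\hat v_j(t)}$ for all $j$ and $t$.*

*Proof.* Let $\epsilon>0$ be smaller than the slack in each of the finitely many strict inequalities in (S1)–(S3). Let $\xi=4\log_\Gamma(2n)$, and take $\Gamma$ so large that $(T+1)\xi\le\epsilon$. Start every switch at distance less than $\xi$ from $\hat z_i(0)$.

Suppose that all states are within $\epsilon$ of the schedule at time $t$. Then (S1) and (S2) give the stated price bounds at time $t$. So the error of each switch grows by at most $\xi$ before clamping. Clamping does not increase the error, and at a reset it removes any error of size at most $\epsilon$. Every switch is reset within any $T$ consecutive steps. By induction, no error ever exceeds $(T+1)\xi\le\epsilon$. □

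### 4.2 The Market

Let
$$h=\lceil16/\theta\rceil+4,\qquad G=\lceil(4h+5)/\theta\rceil,\qquad T_l=G\cdot3^{G+1-l}\quad(0\le l\le G),$$
and let $T=1+\sum_lT_l$. Split the rounds $1,\dots,T-1$ into consecutive blocks $I_0,\dots,I_G$ with $|I_l|=T_l$. For $c\le G$ we have
$$\Sigma_c:=\sum_{l\ge c}(l-c)T_l\le\tfrac34T_c.$$
Let $r_0=T_0-h$, and for $l\ge1$ let $r_l$ be the last round of $I_l$.

The market consists of $T$ identical *cells*. Their schedules are the $T$ cyclic time shifts of the one described here. A cell has the following goods, each with one anchor.

| Good | $\hat v(t)$ for $0\le t<T$ | Anchor size |
|---|---|---|
| staircase $A$ | $h$ at $t=0$; $-l$ on $I_l$ | $-G$ |
| clock $P$ | $4$ at $t=0$; $h+12$ at $t=1$ (its *peak*); $h$ otherwise | $4$ |
| store $O$ | $h+12$ | $h+12$ |
| signal $X_l$, $0\le l<G$ | $4$ for $t<r_l$; $0$ for $t\ge r_l$ | $0$ |

It has the following switches.

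| Switch | Home | Away | $\mu$ | $\beta$ | $[z^-,z^+]$ |
|---|---|---|---|---|---|
| driver | $P$ | $A$ | $h$ | $-h-1$ | $[h-3-\eta\Sigma_1,\ h-3]$ |
| booster | $O$ | $P$ | $h+12$ | $-13$ | $[-h-9,\ 1]$ |
| relay $(l,r)$, $0\le l<G$, $0\le r<r_l$ | the clock peaking at $r-1$ | $X_l$ | $4$ | $-h-2$ | $[-5,\ 1]$ |
| stair $0$ | $X_0$ | $A$ | $0$ | $-2$ | $[1+2\eta h-\eta\Sigma_2,\ 1+2\eta h]$ |
| stair $l$, $1\le l<G$ | $X_l$ | $A$ | $-l$ | $-l-2$ | $[-T_{l+1},\ 1]$ |

The home of a relay may belong to another cell. It exists because all time shifts are present.

*Proof of Theorem 2.* For each switch we exhibit a periodic solution of (14) under the tabulated prices, together with a reset. We omit hats.

*Driver.* Let $z(0)=h-3$. She holds $A$, and her bid on $P$ has order 3. Put $y=h+z$, which is the order of her bid on $A$ when $z<0$. On $I_l$ with $l\ge1$ her drive is $l-1\ge0$. So if she enters $I_1$ at $z^-$, she rises monotonically and reaches $h-3$ exactly at time $T$. Throughout $I_1,\dots,I_G$ she then satisfies
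$$y\le2h-3-\eta(G-1)<-G.$$
In particular $h+z^-<-G<-32$.

Her drive at time 0 is $-(2h-3)$, so $y(1)=\max\{h+z^-,-\theta(2h-3)\}<-32$. Her drive at time 1 is 11, so $y(2)<0$. In the remaining $T_0-1>\Sigma_1$ rounds of $I_0$ her drive is $-1$. She is therefore reset and does enter $I_1$ at $z^-$. Thus for $1\le t<T$ she holds $P$, and her bid on $A$ has order less than $v_A(t)$.

*Booster.* Let $z(0)=-h-9$, so her bid on $P$ has order 3. Her drive is $h-5$, and
$$-h-9+\eta(h-5)=\theta(h-4)-13-\eta>1.$$
She is reset and holds $P$ at time 1. Her drive is then $-13$, so $z(2)<-12$. After that it is $-1$, which returns her to $z^-$ before time $T$. Her bid on $P$ has order less than $h$ for $2\le t<T$.

*Relay $(l,r)$.* Her drive is at least 6 at time $r-1$, equals $-6$ at time $r$, and is negative otherwise. So she is reset to $z(r)=1$ and holds $X_l$ at time $r$. At all other times $z=-5$, and her bid on $X_l$ has order $-1$.

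*Stair $l\ge1$.* On $I_c$ her drive is $c-l+2$ before time $r_l$, and $c-l-2$ from $r_l$ on. On $I_{l-1}$ it is 1, and $T_{l-1}>T_{l+1}+1$. She is therefore reset to 1 whatever her earlier state, which determines a periodic solution. She holds $A$ throughout $I_l$.

In the last round of $I_l$ her drive is $-2$, so she enters $I_{l+1}$ with $z=1-2\eta<-1$. There her drive is $-1$, which takes her to $-T_{l+1}$. In the later blocks, if there are any, she gains at most $\eta\Sigma_{l+2}\le T_{l+1}/2$, so that $z<-G$. Thus on $I_{l+1},\dots,I_G$ her bid on $A$ has order less than $v_A$.

*Stair 0.* Let $z(0)=z^+$. Her drive at time 0 is $2-h$, which leaves $z(1)>0$. It is then 2 until time $r_0$, so she is reset to $z^+$. From $r_0=T_0-h$ to the end of $I_0$ it is $-2$. Hence $z(T_0)=1$ and $z(T_0+1)=1-2\eta<-1$, and she holds $A$ throughout $I_0$.

On $I_c$ with $c\ge1$ her drive is $c-2$. Since $T_1>\Sigma_2$, she falls to $z^-$ during $I_1$. She then rises monotonically and reaches $z^+$ exactly at time $T$. On $I_2,\dots,I_G$,
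$$z\le1+2\eta h-\eta(G-2)<-G,$$
because $\theta G\ge4h+5$.

These solutions satisfy (S3). They also satisfy (S1), with each anchor holding her good when its price is lowest. For (S2), the only buyers whose size ever exceeds the scheduled value of one of their goods are:

- the driver, on $P$ and $A$;
- the booster, on $P$;
- the relays, on their signals;
- the stairs, on $A$.

Each of these cases was checked above, so we have a schedule.

By Lemma 11, the price of $A$ is at least $\Gamma^h/2$ when $t\equiv0\pmod T$ and at most $n\Gamma^{-G}$ when $t\equiv-1\pmod T$. Since $n$ does not depend on $\Gamma$, the ratio exceeds $R$ for large $\Gamma$. □

## 5 Convergence of Lazy Capping

Under the lazy rule, identity (6) survives the caps. A significant bid can then move only if $\omega_s$ is close to 1, which is what the potential $N$ requires.

*Proof of Theorem 3.* Constants may depend on the market, the step sizes and $b(0)$. We take $t$ large enough that $k\ge2-\delta/2$.

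The number $\alpha_i(t)$ lies between the smallest and largest values of $u_s/p_s(t)$ on $E_i$. Otherwise all weights of buyer $i$ would move strictly in one direction, and her total spending would change. By Lemma 4, the following quantities, as well as $w_s$, are therefore bounded above and away from zero:
$$\zeta_i=\frac{\alpha_i}{\bar\alpha_i},\qquad\rho_s=\frac{u_s}{\alpha_ip_s}=\frac{\omega_sw_s}{\zeta_i},\qquad g_s=\frac{b_s(t+1)}{b_s(t)}.$$
Let $V(t)=\sum_sb_s(g_s-1)^2$. Since $\sum_{s\in E_i}b_s(1-g_s)=0$, we may rewrite (7) as
$$N(t+1)\le\sum_jp_jw_j^k+\sum_i\sum_{s\in E_i}b_s(1-g_s)\Big(\frac{w_s^k}{g_s}-\zeta_i^k\Big).\tag{15}$$

Segments with $g_s=1$ or $b_s<t^{-2}$ contribute $O(t^{-2})$ to the double sum and to $V$. Any other segment is below its cap at time $t$ or $t+1$, so $t^{-2}\le\tilde b_s(t)\le O(1)$. By (6), $\log\omega_s=O(\log t/t)$, and hence $w_s^k=\zeta_i^k\rho_s^k+O(\log t/t)$.

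Capping can only shorten a move on the logarithmic scale. So $g_s=\rho_s^{\lambda}$ for some $\lambda\in[0,\eta_i]$, and $k-\lambda\ge\delta/2$. Thus $\log(\rho_s^k/g_s)$ has the same sign as $\log g_s$ and at least $\delta/4$ times its magnitude. For some constant $c>0$ it follows that
$$(1-g_s)\Big(\frac{w_s^k}{g_s}-\zeta_i^k\Big)\le-2c(g_s-1)^2+O\Big(|g_s-1|\frac{\log t}t\Big)\le-c(g_s-1)^2+O\Big(\frac{\log^2t}{t^2}\Big).$$
Also $w^k\le(tw^2+1)/(t+1)$ by AM–GM. So (15) gives
$$N(t+1)-1\le\frac t{t+1}\big(N(t)-1\big)-cV(t)+O\Big(\frac{\log^2t}{t^2}\Big).$$
Multiplying by $t+1$ and summing yields $N(t)-1\le O(\log^3t/t)$. The same inequality gives $cV(t)\le N(t)-N(t+1)+O(1/t)$, so $\sum_{t<T}V(t)=O(\log T)$.

It remains to bound $1-\sigma$. By (6) and the KKT conditions, $b(t)$ minimizes over $\mathcal F$ the function
$$\Phi_t(b)=\sum_{\tau<t}\langle\nabla\varphi(b(\tau)),b\rangle+D_\eta(b\|b(0)).\tag{16}$$
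Hence $\Phi_{t+1}(b(t+1))\ge\Phi_t(b(t))+\langle\nabla\varphi(b(t)),b(t+1)\rangle$. Summing, and using $\Phi_T(b(T))\le\Phi_T(b^\star)$, we get
$$\sum_{t<T}\langle\nabla\varphi(b(t)),b(t+1)-b^\star\rangle\le K(0).$$
By (1), the term with index $t$ is at least $D(p^\star\|p(t))-D(p(t+1)\|p(t))$. By (2) and $\log g\le g-1$, the subtracted divergence is at most $V(t)$. With (13) this gives
$$1-\sigma(T)\le\frac1T\sum_{t<T}D(p^\star\|p(t))=O\Big(\frac{\log T}T\Big).$$
Lemma 5 completes the proof. □

## 6 Conclusion and Future Work

The common step sizes for which prices always converge are exactly $(0,2)$ in linear markets, $(0,1]$ with spending constraints, and $(0,2)$ with lazy capping. Some quantitative questions remain.

- The constant in Theorem 1 is larger than the $\log(mn)$ that [BDX10] obtain for $\eta=1$, so we have not shown a worst-case speedup. Can it be made polynomial in $L$ and $1/\delta$?
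- Does Theorem 3 hold with a polylogarithmic constant?
- The market in Theorem 2 has $\exp(O((\eta-1)^{-2}))$ buyers and widely varying budgets. How does the largest safe step depend on the size of the market?

## A Missing Proofs

*Proof of Lemma 4.* Let $\ell(t)=\max_j\log(1/p_j(t))$. Fix a buyer $i$ and write $\eta=\eta_i$. Let $c_i$ be the least positive value of $B_i-\sum_{s\in J}C_s$ over $J\subseteq E_i$.

Some of her segments are below their caps at time $t$. Together these carry at least $c_i$ money at time $t$. They carry at least as much at time $t+1$, since her other bids cannot grow. On these segments $\tilde b_s(t)=b_s(t)$, so
$$c_i\alpha_i^\eta\le\sum_{s\in E_i}b_s(u_s/p_s)^\eta\le\sum_jp_j^{1-\eta}\le m\,e^{(\eta-1)^+\ell(t)}.$$
Using $\tilde b\ge b$ and $|\eta-1|\le1-\delta$, we find that for every $s\in E_i$,
$$\tilde b_s(t+1)\ge\frac{b_s}{p_s}\cdot\frac{u_s^\eta\,p_s^{1-\eta}}{\alpha_i^\eta}\ge\frac{b_s}{p_s}\cdot\frac{c_iu_{\min}^2}m\,e^{-(1-\delta)\ell(t)}.$$
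Let $c$ be the minimum of all the numbers $c_iu_{\min}^2/m$ and all the caps. Then $b_s(t+1)\ge c\,(b_s/p_s)\,e^{-(1-\delta)\ell(t)}$. Summing over the bids on a good gives
$$\ell(t+1)\le(1-\delta)\ell(t)+\log(1/c).$$
Hence $\ell(t)\le\max\{\ell(0),\log(1/c)/\delta\}$. In a linear market $c_i=B_i\ge e^{-L}$ and $m\le e^L$, so $c\ge e^{-4L}$. Also $\ell(0)\le L$. □

*Proof of Lemma 5.* By (6) and the KKT conditions, $b(t)$ minimizes (16). Comparing it with $b^\star$ and dividing by $t$,
$$\sum_sb_s(t)\log\frac{q_s}{u_s}\le\sum_sb_s^\star\log\frac{q_s}{u_s}+\frac{K(0)}t.$$
The left side equals $\varphi(b(t))+\sum_jp_j\log w_j$. The sum on the right is at most $\varphi^\star$ by (13).

For $w\ge e^{-M}$ we have $-\log w\le1-w+4M(w-1)^2$. For $w\ge1/2$ this follows from $\log(1+x)\ge x-x^2$, and for $w<1/2$ it follows from $-\log w\le M$. Therefore
$$\varphi(b(t))-\varphi^\star\le K(0)/t+(1-\sigma)+4M(N-2\sigma+1),$$
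which implies the claim. □

*Proof of Lemma 6.* Write $b,p$ for time $t$ and $b',p'$ for time $t+1$. The three-point inequality [BDX10, Lemma 9] states that for all $a\in\mathcal F$,
$$\langle\nabla\varphi(b),b'-a\rangle+D_\eta(a\|b')-D_\eta(a\|b)\le-D_\eta(b'\|b).\tag{17}$$
Using (1), (2) and $D_\eta\ge D/(2-\delta)$, we obtain
$$\varphi(b')-\varphi(a)+D(p(a)\|p)+D_\eta(a\|b')-D_\eta(a\|b)\le\frac{1-\delta}{2-\delta}D(p'\|p).\tag{18}$$
By Taylor's theorem, for $x,y\in\{p,p',p^\star\}$ the divergence $D(x\|y)$ is within a factor $e^{\delta/20}$ of $\frac12\sum_j(x_j-y_j)^2/p_j^\star$. Hence
$$D(p\|p')\ge(1-\delta)D(p'\|p),\qquad D(p'\|p)\le2e^{\delta/10}\big(D(p'\|p^\star)+D(p^\star\|p)\big).$$

For $a=b$, the first of these and $D_\eta(b\|b')\ge D(p\|p')/(2-\delta)$ turn (18) into $\varphi(b')\le\varphi(b)$.

For $a=b^\star$, note that
$$\frac{2(1-\delta)}{2-\delta}e^{\delta/10}\le\Big(1-\frac\delta2\Big)e^{\delta/10}\le1-\frac\delta4.$$
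By (3), the right side of (18) is then at most $(1-\delta/4)\big(\varphi(b')-\varphi^\star+D(p^\star\|p)\big)$. This gives the second claim. □

*Proof of Corollary 7.* Take $a=b^\star$ in (17) and use $\langle\nabla\varphi(b^\star),b'-b^\star\rangle\ge0$. This gives
$$K(t+1)\le K(t)+2\max_j\big|\log(p_j(t)/p_j^\star)\big|.$$
By (2) and Pinsker's inequality, a small value of $K$ forces the prices to be close to $p^\star$. So there is an $\epsilon>0$ such that $K(t)\le\epsilon$ implies the hypothesis of Lemma 6. If $K(0)\le\epsilon$, then by induction the lemma applies at all times, and $\sum_t(\varphi(b(t))-\varphi^\star)<\infty$. □

*Proof of Lemma 10.* Let $H=(d-x)^+$ and $g=\min\{M,(a-x)^++\varepsilon\}$. By (10) and $y\le M$, we have $y-x\le g+(1-\gamma)H$. Averaging gives, for $t\ge1$,
$$H(t)\le\frac1t\sum_{\tau<t}\big(g(\tau)+(1-\gamma)H(\tau)\big).$$
Hardy's inequality [HLP52, Theorem 326] says that for $r>1$, taking running averages multiplies the $\ell_r$ norm of a nonnegative sequence by at most $r/(r-1)$. Apply it with $r=2/\gamma$ on $0\le t<T$. This gives
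$$(1-\gamma/2)\|H\|_{\ell_r}\le\|g\|_{\ell_r}+(1-\gamma)\|H\|_{\ell_r}.$$
Since $g\le M$, it follows that
$$\sum_{t<T}H^r\le(2/\gamma)^r\sum_{t<T}g^r\le\Lambda\sum_{t<T}\big((a-x)^++\varepsilon\big).$$

Because $x\ge2$, we have $(d-2x+1)^+\le H^r$. So (10) also gives
$$y\le\max\{a,d-2x\}+\varepsilon\le\max\{a,-1\}+H^r+\varepsilon.$$
Summing,
$$\sum_{t<T}y\le\sum_{t<T}\big(\max\{a,-1\}+\Lambda(a-x)^+\big)+(1+\Lambda)\sum_{t<T}\varepsilon.$$
Finally, $\max\{a,-1\}+\Lambda(a-x)^+\le e^a-1$. This is clear for $a\le x$. For $a>x$ it follows from
$$e^a-1\ge e^x-1+e^x(a-x)\ge x+(1+\Lambda)(a-x).$$
□
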